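# Exact Exponential Rate of Approximation to Elementary Functions by Height-Augmented ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sawtooth construction divides the error of approximating $x^2$ by four with every additional ReLU neuron, and a count of linear pieces shows that no network is faster. We prove that this rate is universal. For every non-affine elementary function without singularities on an interval, the least error attainable with $N$ neurons is $4^{-N+o(N)}$ in every $L^p$ norm, $1\le p\le\infty$. In $d$ variables it is $4^{-N/d+o(N)}$, unless the Hessian determinant vanishes identically. The exponential rate therefore depends neither on the degree of a polynomial, nor on the length of a formula, nor on nearby complex singularities. It is attained by height-augmented networks of width one. On an interval, we also determine the exact rate for every width.

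**Keywords:** Deep Neural Network, Approximation Theory, Analytic Functions, Intra-Layer Links.

## 1. Introduction

Although ReLU neural networks (NNs) are piecewise linear, they approximate analytic functions faster than any power of their size. Quantitative forms of this fact have been developed for increasingly general targets.

- *The square function*: Using the sawtooth functions of Telgarsky [3], Yarotsky [4] approximated $x^2$ with error $\mathcal O(4^{-N})$ in $N$ folding steps. With intra-layer links, each step needs only one neuron.
- *Polynomials*: Repeated multiplication approximates a polynomial of degree $n$ with $\mathcal O(n\log(1/\varepsilon))$ neurons as $\varepsilon\to0$ [5, 6]. The resulting rate $\exp(-cN/n)$ deteriorates with the degree.
- *Rational and trigonometric functions*: The constructions in [6, 7] use a higher power of $\log(1/\varepsilon)$ neurons.
- *Analytic functions*: After the work of E and Wang [8], the rate $\exp(-cN^{1/(d+1)})$ for $N$ parameters was obtained in [9]. Bounds in width and depth jointly were recently given in [10].

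The standard lower bound for an individual function counts linear regions [4, 5, 11]. A network with $N$ neurons has at most $2^N$ regions, which leads to an error of at least about $4^{-N/d}$. Thus, i) the exact rate is known for the square and its close relatives; ii) for other targets, the constructions above pay again for every multiplication; iii) the lower bound ignores the complexity of the target. This raises the question: *what is the true exponential rate of ReLU approximation, and how does it depend on the function?*

The natural setting is that of three-dimensional (3D) networks [2], in which intra-layer links add height to width and depth. Li, Fan and Zeng [1] showed that height represents sawtooth functions economically, and built polynomial and trigonometric approximations on this observation. Their network for $x^2$ has a single hidden layer, and each further multiplication takes a further layer.

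We show that the further layers are asymptotically unnecessary. Our targets are the elementary functions (Definition 2.2). They include every formula built from arithmetic operations, roots, exponentials, logarithms, and trigonometric functions and their inverses, provided that no operation meets a singularity on the domain. Our contributions are as follows, and Table 1 compares them with [1].

- **The exact rate for elementary functions.** If the Hessian determinant of $f$ is not identically zero on $[0,1]^d$, then the least number of neurons needed for accuracy $\varepsilon$, over all feedforward architectures, is
$$\Big(\frac d2+o(1)\Big)\log_2\frac1\varepsilon .$$
A single hidden layer of width one attains it. To our knowledge, this was not known even for $x^3$ or $e^x$.
- **The exact value of a floor of any width.** On an interval, 3D networks of width $W$, depth $K$ and height $H$ have best error $(W+1)^{-(2+o(1))KH}$ as $H\to\infty$, for every non-affine elementary function.

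| Target function | Result | Width | Depth | Height | Error |
|---|---|---|---|---|---|
| Polynomial of degree $n$ | [1] | $8$ | $n-1$ | $N$ | $\mathcal O(4^{-N})$ |
| $\cos k\pi x$ | [1] | $8$ | $N+1$ | $\mathcal O(N)$ | $2^{-N}$ |
| $x_1\cdots x_d$ | [1] | $d+4$ | $d-1$ | $N+1$ | $\mathcal O(4^{-N})$ |
| Elementary on $[0,1]^d$ | Theorem 3.6 | $1$ | $1$ | $dN$ | $4^{-N+o(N)}$, optimal |
| Elementary on $[0,1]$ | Theorem 4.1 | $W$ | $1$ | $N$ | $(W+1)^{-2N+o(N)}$, optimal |

*Table 1: Approximation of a fixed target as $N\to\infty$.*

To meet the lower bound, almost every neuron must double the number of regions. All the arithmetic must therefore be carried by the same neurons that read the digits of the input. Our construction borrows several ideas: folding the plane by reflections [12], computing with an infinitesimal parameter [13], and aligning unwanted terms, as in interference alignment [14] and arithmetic Kakeya sets [15]. We also use the median trick of [16] and an inverse-free Newton iteration [17] with increasing precision [18].

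## 2. Notation and Definition

We use the following conventions.

- Vectors and matrices are written in bold, $|\cdot|$ is the maximum norm, and $\sigma(x)=\max\{x,0\}$.
- The sawtooth function on $[0,1]$ is $g_s(y)=\operatorname{dist}(2^sy,2\mathbb Z)$. It satisfies $g_s\circ g_t=g_{s+t}$.

**Definition 2.1 (3D networks [1, 2]).** A network in $\mathcal N_{W,K,H}$ has $K$ hidden layers, each made of $H$ floors of at most $W$ neurons. A neuron applies $\sigma$ to an affine function of the preceding layer and the lower floors of its own layer. The output is an affine function of the last hidden layer. Weights are arbitrary real numbers. We set
$$E_{W,K,H}(f)_p=\inf_{\Phi\in\mathcal N_{W,K,H}}\|f-\Phi\|_{L^p([0,1]^d)}.$$

By a *network with $N$ neurons* we mean any acyclic ReLU network of that size. Its *signals* are the affine combinations of inputs and neurons, and any signal may serve as an output. A bounded signal $v$ can be copied as $\sigma(v+C)-C$. Hence such a network on $[0,1]^d$ belongs to $\mathcal N_{1,1,N+d}$.

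A minimum or maximum of two signals costs one neuron. A continuous piecewise linear function of one signal costs one neuron per breakpoint, while $g_s$ costs only $s$. If $V$ is bounded and $Y$ is bounded away from zero, then for large $\Theta$,
$$\mathbf 1_{\{Y>0\}}V=\sigma(\Theta Y+V)-\sigma(\Theta Y).\tag{1}$$
We call this pair of neurons a *switch* with control $Y$.

**Definition 2.2 (Elementary functions).** An *exponential polynomial* is a real polynomial in the functions $x_j$, $e^{\alpha x_j}$, $\cos\alpha x_j$ and $\sin\alpha x_j$, $\alpha\in\mathbb R$. A function $f$ is *elementary* on $[0,1]^d$ if it is a component of a continuous map $\mathbf Y:[0,1]^d\to\mathbb R^n$ such that
$$\mathbf F(\mathbf x,\mathbf Y(\mathbf x))=0,\qquad \det\partial_{\mathbf y}\mathbf F(\mathbf x,\mathbf Y(\mathbf x))\ne0\qquad\text{for all }\mathbf x\in[0,1]^d,$$
where $\mathbf F$ consists of $n$ exponential polynomials.

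Such functions are analytic by the implicit function theorem. A formula as in Section 1 gives a system of this kind with a triangular Jacobian, by introducing one unknown per operation. In particular, every network with tanh activation, of any size, is elementary.

**Definition 2.3 (Flags).** A *flag* on an interval is a nonnegative, continuous, piecewise linear function that has no constant piece and vanishes at the integers.

Every level set of a flag is finite. We use flags to detect inputs near which a discontinuous operation is unreliable.

## 3. Approximation of Elementary Functions

In Section 3.1, we compute the integer part of a number with asymptotically one neuron per bit. In Section 3.2, we multiply arbitrarily many signals by arbitrary powers of this integer at the same cost. In Section 3.3, we remove the unreliable inputs, pass to elementary functions, and prove the lower bound.

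### 3.1. Approximation to the Floor Function

A sawtooth gives the distance to a lattice, but not the side on which the input lies. We recover the side for many consecutive sawtooth functions from a single checksum.

**Lemma 3.1.** *For every $\eta>0$ there are arbitrarily large $\ell$ and a flag $\phi_0$ on $[0,2^\ell]$ with the following property. For every $\tau>0$ there are networks, indexed by small $\kappa>0$, with at most $(1+\eta)\ell$ neurons. If their inputs are $r+o(1)$ and $u=1+o(\kappa)$ as $\kappa\to0$, then, uniformly in $r\in[0,2^\ell]$:*

*(i) the first output is $\phi_0(r)+o(1)$;*

*(ii) if $\phi_0(r)\ge\tau$, the second output is $r-\lfloor r\rfloor+o(1)$, and for small $\kappa$ the third is exactly $(1+\kappa)^{\lfloor r\rfloor}u$.*

*The first output is nonnegative for arbitrary inputs.*

*Proof.* Let $t$ be large, $k=t3^t$, $\ell=tk-2$, and $w=1+\kappa$.

*Folding.* Define the position of a pair $(A,B)$ of positive numbers as $s=\log_w(B/A)$. The reflection
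$$(A,B)\mapsto(w^{-c}B,\,w^cA)\tag{2}$$
changes the position to $2c-s$. With one neuron $z=\sigma(B-w^cA)$, the map $(A,B)\mapsto(A+w^{-c}z,B-z)$ applies (2) when $s>c$ and is the identity otherwise.

Start from $A=u$ and $B=1+\kappa(2\tilde r+1)$, where $\tilde r=r+o(1)$ is the first input. The position is $2r+1+o(1)$. Fold successively at $c=2^{tk-1},\dots,2,1$. At every step, the signal $(B-A)/\kappa$ equals the position up to $o(1)$. Hence we have, up to $o(1)$, the signals
$$\rho_j=g_{jk}\big((2r+1)/2^{tk}\big),\qquad 0\le j\le t.$$

*The flag.* Put $S=2^k(\rho_0+\dots+\rho_{t-1})$. Let $\phi_0$ be the smallest distance to $\mathbb Z$ among $S$ and the sums $\sum_{j=1}^t e_j\rho_j$ with $\mathbf 0\ne\mathbf e\in\{-1,0,1\}^t$. The absolute slopes of the $\rho_j$ grow by the factor $2^k$, so none of these sums has a constant piece. Moreover $\rho_t=1$ at integers. Thus $\phi_0$ is a flag. It costs $\mathcal O(k+t3^t)$ neurons if we use a sawtooth for $\operatorname{dist}(S,\mathbb Z)$. A final $\sigma$ ensures nonnegativity. This proves (i).

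*The orientation.* Suppose $\phi_0(r)\ge\tau$. Since $\rho_j=g_k(\rho_{j-1})\notin\{0,1\}$, there are unique signs $\epsilon_j$ with $2^k\rho_{j-1}\equiv\epsilon_j\rho_j\pmod2$. Summing gives
$$S\equiv\sum_{j=1}^t\epsilon_j\rho_j\pmod 2 .$$
For any other sign vector $\boldsymbol\epsilon'$, the number $S-\sum_j\epsilon_j'\rho_j$ has distance at least $2\tau$ from $2\mathbb Z$, by the definition of $\phi_0$.

Reduce $S$ modulo $2$ by greedily subtracting powers of two. This takes $\mathcal O(k)$ switches, whose controls have modulus at least $\tau-o(1)$. With $\mathcal O(t2^t)$ further neurons, form
$$\tau-\min_{\epsilon_1'\cdots\epsilon_t'=1}\operatorname{dist}\Big(S-\sum_j\epsilon_j'\rho_j,\,2\mathbb Z\Big).$$
This signal has modulus at least $\tau-o(1)$ and has the sign $\epsilon=\epsilon_1\cdots\epsilon_t$. This is the sign of the slope of $\rho_t$, so it is positive exactly when an even number of reflections occurred. The $o(1)$ error in the position does not alter the reflections, because $\operatorname{dist}(2r+1,\mathbb Z)\ge\tau$.

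An even product of the reflections (2) has the form $(A,B)\mapsto(w^mA,w^{-m}B)$ with $m\in\mathbb Z$. An odd product has the form $(A,B)\mapsto(w^{-m}B,w^mA)$. As the final position lies in $[0,1]$, we have $m=\lfloor r\rfloor+1$ in both cases. One switch now selects $w^mu$, which we divide by $w$. Another gives $(1+\epsilon\rho_t)/2=r-\lfloor r\rfloor$.

The total number of neurons is $tk+\mathcal O(k)=(1+\mathcal O(1/t))\ell$. ∎

### 3.2. Approximation to Polynomials

The next lemma is the core of the paper. Its cost per bit is independent of both the degree $q$ and the number $R$ of signals.

**Lemma 3.2.** *Let $q,R\in\mathbb N^+$ and $\eta>0$. There are arbitrarily large $B$ and a flag $\phi$ on $[0,2^B]$ with the following property. For every $\varepsilon>0$, a network with at most $(1+\eta)B$ neurons and inputs $r\in[0,2^B]$, $\mathbf U\in[-1,1]^R$ approximates $\phi(r)$ within $\varepsilon$. Whenever $\phi(r)\ge\varepsilon$, it also approximates within $\varepsilon$ all the products*
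$$\lfloor r\rfloor^kU_a,\qquad 1\le k\le q,\quad 1\le a\le R.$$

We first describe computations that use Lemma 3.1 once per digit. Lemma 3.4 shows how to concentrate unwanted terms in few binary places. Lemma 3.5 uses it to construct the required computation.

Fix $Q=2^\ell$. Let $\mathcal R$ be the ring of finite sums $\sum_\alpha c_\alpha\delta^\alpha$ with rational coefficients and real exponents. The *order* of an element, linear form or matrix is the smallest exponent of $\delta$ occurring in it. In formal computations, $o(\kappa)$ denotes anything whose order exceeds that of $\kappa$.

**Definition 3.3 (Programs).** A *program* of length $t$ has inputs $U_0=1,U_1,\dots,U_R$. It depends on a digit string $\mathbf m\in\{0,\dots,Q-1\}^t$, which represents $M=\sum_im_iQ^{t-i}$. It is a finite list of instructions whose operands are *signals*, that is, fixed $\mathcal R$-linear combinations of inputs and earlier results. There are two kinds of instruction.

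- The *reads* $i=1,\dots,t$ occur in this order. Read $i$ returns $(1+\kappa_i)^{m_i}u$ on the operand $u$. Here $\kappa_i\in\mathcal R$ has positive order and positive leading coefficient.
- A *switch* has operands $Y,V$ and a prescribed state $b(\mathbf m)\in\{0,1\}$. It returns $b(\mathbf m)V$.

For each $\mathbf m$, every signal is a linear form in $U_0,\dots,U_R$ over $\mathcal R$. The program is *valid at* $\mathbf c\in\{1\}\times\mathbb R^R$ if for every $\mathbf m$:

- (V1) the operand of read $i$ is $U_0+o(\kappa_i)$;
- (V2) each control is $Y=Y^0+o(1)$, where the form $Y^0$ is free of $\delta$, and $Y^0(\mathbf c)$ is positive if $b(\mathbf m)=1$ and negative if $b(\mathbf m)=0$.

Validity behaves well under substitution. Suppose a program valid at $\mathbf c'$ receives as inputs $U_0$ and signals of nonnegative order, whose $\delta$-free parts take the value $\mathbf c'$ at $\mathbf c$. Then its instructions satisfy (V1) and (V2) at $\mathbf c$.

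**Lemma 3.4.** *Let $(l_\nu,\chi_\nu)\in\mathbb Z^2$ with $\chi_\nu\ne0$ for $0\le\nu<s$, and let $C,\eta>0$. There are $T\in\mathbb N^+$ and integers $v_0,\dots,v_{T-1}$ with the following property. For any integers $o_\nu$, there is a set $\mathcal E\subset\mathbb Z$ of size at most $\eta T$ such that every number*
$$\sum_{j<T}\sum_{\nu<s}c_{j\nu}\,2^{\,o_\nu+l_\nu j+\chi_\nu v_j},\qquad c_{j\nu}\in\mathbb Z\cap[0,C],\tag{3}$$
*is a sum of distinct powers $2^e$ with $e\in\mathcal E$.*

*Proof.* Take $T=L^s$, write $j=\sum_\nu j_\nu L^\nu$ in base $L$, and put
$$v_j=\Big\lfloor-\sum_\nu l_\nu j_\nu L^\nu/\chi_\nu\Big\rfloor .$$
Without the rounding, $l_\nu j+\chi_\nu v_j$ would be independent of $j_\nu$. Hence the exponents in (3) form a set $\mathcal E_0$ of size $\mathcal O(T/L)$.

Choose $w=\mathcal O(\log T)$ with $2^w>CsT$, and let $\mathcal E=\mathcal E_0+\{0,\dots,w-1\}$. If $e\notin\mathcal E$, then no exponent lies in $(e-w,e]$. The terms with smaller exponents sum to less than $2^e$, and the others are multiples of $2^{e+1}$. So the binary digit in place $e$ vanishes. Finally, $\mathcal E$ has $\mathcal O(T\log L/L)$ elements, and we take $L$ large. ∎

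**Lemma 3.5.** *For all $q\ge0$, $R\ge1$ and $\eta>0$, there is a program, valid at every point, that has at most $\eta$ switches per read and has signals $M^kU_a+o(1)$ for all $1\le k\le q$ and $1\le a\le R$.*

The idea is to split $M$ into blocks. Every term of $M^q$ then has degree less than $q$ in each block, except for the pure $q$-th powers. We hide these pure powers in the reads as tiny perturbations. The larger terms that cover them are summed over many blocks and removed together by Lemma 3.4.

*Proof.* We use induction on $q$. For $q=0$, take one read with operand $U_0$ and $\kappa_1=\delta$.

Let $q\ge1$. We use a vector $\mathbf X$ of registers, consisting of $X_0=1$ and $X_{a,k}$ for $0\le a\le R$ and $0\le k\le q$. We also number them consecutively by $X_{a,k}=X_{1+a(q+1)+k}$, and put $\mathbf c_\Lambda=(1,\Lambda,\Lambda^2,\dots)$. Define $\mathbf N$ by $(\mathbf N\mathbf X)_{a,k}=X_{a,k-1}$ for $k\ge1$, with all other components zero. Then $\mathbf N^{q+1}=0$.

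**Step 1: hiding the $q$-th power.** By induction, there is an everywhere valid program $G$ of some length $t$, with at most $\eta t/2$ switches, that has signals
$$G_{l,a,k}(\mathbf X)=M^lX_{a,k}+o(\delta^q),\qquad 1\le l<q.\tag{4}$$
Here we have replaced $\delta$ by a power of itself to improve the error.

We modify $G$ using new variables $\zeta,\theta,s_0,\dots,s_R$, and keep the states of all switches.

- Add $\sum_as_aX_{a,0}$ to the operand of read $1$.
- For $i<t$, add $\theta$ times the result of read $i$ to the operand of read $i+1$.
- Multiply $1+\kappa_i$ by $\sum_{l\le q}(\zeta Q^{t-i})^l/l!$.

Let $Z(\mathbf X)$ be the result of the last read. It is a sum over directed paths in the program, and it is a polynomial in the new variables. A path contributing to $s_a\theta^{t-1}$ must use all $t-1$ new links between the reads, so there is only one such path. Consequently, the coefficient of $s_a\theta^{t-1}\zeta^q$ in $Z$ is
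$$\frac{M^q}{q!}X_{a,0}\prod_i(1+\kappa_i)^{m_i}=\frac{M^q}{q!}X_{a,0}+o(1).\tag{5}$$

Replace the new variables by positive powers of one variable $h$, chosen so that distinct monomials remain distinct. Then (5) is the coefficient of some $h^{n_a}$. Fix an integer $n>\max_an_a$.

All changes to signals and to the $\kappa_i$ are multiples of $h$. Hence there is an integer $\beta$ such that validity and (4) persist whenever $h$ has order at least $\beta$. Let $\mathcal V$ be the $\mathbb Q$-span of $1$ and the exponents occurring in $G$. Choose $\omega\in(0,1/(qn))\setminus\mathcal V$, and for a parameter $\xi$ set
$$h=\delta^\beta\cdot\xi\delta^\omega,\qquad\gamma=(\xi\delta^\omega)^n.$$

**Step 2: a family of programs.** Run the modified $G$ on the inputs $\tilde X_0=X_0$ and $\tilde X_{a,k}=\gamma^kX_{a,k}$. With another parameter $\lambda$, define outputs $\mathbf A\mathbf X$ and $\mathbf D_a\mathbf X$ by $(\mathbf A\mathbf X)_0=X_0$ and
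$$(\mathbf A\mathbf X)_{a,k}=X_{a,k}+\sum_{l=1}^{\min\{k,q-1\}}\frac{(\lambda\delta)^l}{l!}\gamma^{l-k}G_{l,a,k-l}(\tilde{\mathbf X}),\qquad \mathbf D_a\mathbf X=\lambda^qh^{-n_a}Z(\tilde{\mathbf X}).$$
For each digit string, the matrix $\mathbf A$ and the rows $\mathbf D_a$ have entries in $\mathcal R[\lambda,\xi^{\pm1}]$. Let $\boldsymbol\Gamma$ be the diagonal matrix that fixes $X_0$ and multiplies $X_{a,k}$ by $\xi^{nk}$. With $P=M^q/q!$, we have:

- (S1) $\mathbf A=\exp(\lambda\delta M\mathbf N)-(\lambda\delta)^qP\,\mathbf N^q+o(\delta^q)$, and $(\mathbf A\mathbf X)_0=X_0$.
- (S2) The coefficient of $\xi^0$ in $\mathbf D_a\mathbf X$ is $\lambda^qPX_{a,0}+o(1)$.
- (S3) All exponents of $\xi$ in $\boldsymbol\Gamma(\mathbf A-\mathbf I)\boldsymbol\Gamma^{-1}$ are at least $n$. All those in $\mathbf D_a\boldsymbol\Gamma^{-1}$ exceed $-n$.
- (S4) Every monomial $\lambda^l\xi^\chi\delta^\alpha$ in $\mathbf A$ or $\mathbf D_a$ satisfies $\alpha-\chi\omega\in\mathcal V$.

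Indeed, (S1) follows from (4), since $\delta^l\gamma^{l-k}$ has positive order. For (S3), note that $G_{l,a,k}$ and $Z$ are polynomials in $h$, and that conjugation by $\boldsymbol\Gamma$ leaves the factor $\xi^{nl}$ with $l\ge1$. For (S2), the registers with $k\ge1$ contribute only positive powers of $\xi$, and the others give (5). Finally, (S4) holds because $\xi$ and $\omega$ enter only through $\xi\delta^\omega$.

A *scheme* consists of such matrices and rows, one set for each digit string of a fixed length, together with programs that produce them. We require (S1)–(S4) for some number $P=P(\mathbf m)$. We also require, for all $\lambda,\xi\in2^{\mathbb Z}$ and every sufficiently large $\Lambda\in2^{\mathbb N}$, a program valid at $\mathbf c_\Lambda$ with outputs $\mathbf A\mathbf X$ and $\mathbf D_a\mathbf X$. The threshold for $\Lambda$ may depend on $\lambda$ and $\xi$. The *overhead* of a scheme is the supremum of the number of switches per read. We have just built a scheme with overhead at most $\eta/2$.

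**Step 3: removing the negative orders.** Take a scheme of length $t$ whose rows $\mathbf D_a$ have smallest order $\alpha<0$. Run $T$ copies in the order $j=T-1,\dots,0$, each acting on the registers returned by the preceding one. Copy $j$ uses the parameters $(\lambda Q^{tj},\xi2^{v_j})$, where $T$ and the integers $v_j$ are chosen below. Since $\mathbf A=\mathbf I+o(1)$, the combined program is valid at $\mathbf c_\Lambda$ for large $\Lambda$. It has outputs given by
$$\mathbf A^*=\mathbf A^{(0)}\cdots\mathbf A^{(T-1)},\qquad \mathbf D_a^*=\sum_j\mathbf D_a^{(j)}\mathbf A^{(j+1)}\cdots\mathbf A^{(T-1)}.\tag{6}$$

The full digit string represents $M^*=\sum_jQ^{tj}M^{(j)}$. As $\mathbf N^{q+1}=0$, property (S1) holds with $P^*=\sum_jQ^{tjq}P^{(j)}$. Properties (S3) and (S4) are preserved by (6). By (S3), the row
$$\mathbf D_a^{(j)}\big(\mathbf A^{(j+1)}\cdots\mathbf A^{(T-1)}-\mathbf I\big)$$
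contains only positive powers of $\xi$. Hence (S2) holds with the same $P^*$.

Let $\mathbf J_a$ be the coefficient of $\delta^\alpha$ in $\mathbf D_a^*$. It is the sum of the coefficients of $\delta^\alpha$ in the $\mathbf D_a^{(j)}$. Each of its entries therefore has the form
$$\sum_{j<T}\sum_{l,\chi}c_{l\chi}(\mathbf m^{(j)})\,\lambda^l\xi^\chi\,2^{\,\ell tlj+\chi v_j}.$$
Only $\chi\ne0$ occurs, by (S2). The pairs $(l,\chi)$ and the rational numbers $c_{l\chi}$ range over finite sets independent of $T$, $\lambda$ and $\xi$. Choose positive integers $C_0,C_1$ such that all $C_0c_{l\chi}+C_1$ are integers in $[0,2C_1]$.

Now choose $T$ and $v_j$ by Lemma 3.4. For all $\lambda,\xi\in2^{\mathbb Z}$, we obtain a rational number $\Omega$ and a set $\mathcal E$, both independent of the digits, such that
$$C_0\delta^{-\alpha}\mathbf D_a^*\mathbf X+\Omega\sum_iX_i=\sum_i\sum_{e\in\mathcal E}b_{ie}\,2^eX_i+o(1),\qquad b_{ie}\in\{0,1\}.\tag{7}$$
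Here $\Omega$ accounts for the added constants $C_1$. The ratio $\#\mathcal E/T$ is as small as we wish, uniformly in $\lambda$ and $\xi$.

For large $\Lambda$, the numbers $2^e\Lambda^i$ are distinct powers of two. Go through the pairs $(i,e)$ in decreasing order of $2^e\Lambda^i$, starting with $Y$ equal to the signal (7). At each pair, subtract $b_{ie}2^eX_i$ from $Y$ using a switch with control
$$Y-2^eX_i+2^{\min\mathcal E-1}X_0 .$$
At $\mathbf c_\Lambda$ this is greedy binary expansion, so (V2) holds.

The final value of $Y$ is exactly $C_0\delta^{-\alpha}(\mathbf D_a^*-\delta^\alpha\mathbf J_a)\mathbf X$. We do this for each $a$ and replace $\mathbf D_a^*$ by $\mathbf D_a^*-\delta^\alpha\mathbf J_a$. This only deletes monomials with $\chi\ne0$, so (S1)–(S4) persist. We obtain a scheme whose rows have order greater than $\alpha$, with an arbitrarily small increase in overhead.

By (6), every exponent of $\delta$ that ever appears in a row is the sum of one exponent from the initial rows and some exponents from the initial matrices $\mathbf A-\mathbf I$. The latter form a finite set of positive numbers, so only finitely many such sums are negative. The number of repetitions needed is thus bounded in advance. Repeating this step gives a scheme with overhead at most $\eta$ whose rows have nonnegative order.

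**Step 4: conclusion.** By (S4) and $\omega\notin\mathcal V$, every monomial of order zero has $\chi=0$. Setting $\lambda=\xi=1$, property (S2) therefore gives $\mathbf D_a\mathbf X=PX_{a,0}+o(1)$. Add $\delta^q\mathbf D_a\mathbf X$ to the output register $(a,q)$. By (S1), we obtain
$$\mathbf X'=\exp(\delta M\mathbf N)\mathbf X+o(\delta^{q+\epsilon})$$
for some $\epsilon>0$.

Finally, use the input $\mathbf X=\mathbf c_\Lambda U_0$, with $\delta^\epsilon U_a$ added to the register $(a,0)$ for $1\le a\le R$. The resulting program is valid at every point. The offsets cancel in
$$k!\,\delta^{-k-\epsilon}\big(X'_{a,k}-\Lambda^{a(q+1)}X'_{0,k}\big)=M^kU_a+o(1),\qquad 1\le k\le q .$$
This completes the induction. ∎

*Proof of Lemma 3.2.* Take $\ell$ and $\phi_0$ from Lemma 3.1 with $\eta/2$. Take a program of length $t$ from Lemma 3.5 with $\eta/4$. Put $B=\ell t$ and
$$r_1=r/Q^{t-1},\qquad r_{i+1}=Q(r_i-\lfloor r_i\rfloor),\qquad\phi(r)=\min_{i\le t}\phi_0(r_i).$$
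At a jump of some $r_i$, the first $r_j$ that is an integer is continuous, and $\phi_0(r_j)=0$. Hence $\phi$ is continuous, and it is a flag. If $\phi(r)>0$, then the digits $m_i=\lfloor r_i\rfloor$ represent $\lfloor r\rfloor$.

Give $\delta$ a small positive value. Implement the reads by Lemma 3.1 with $\tau=\varepsilon/2$, passing each remainder to the next read. Implement the switches by (1). This takes at most $(1+\eta)B$ neurons.

We argue by induction along the program, using (V1) and (V2). As long as all preceding reads have $\phi_0(r_i)\ge\tau$, every signal of the program is computed exactly, and the next remainder and its flag are computed up to $o(1)$. This gives the products when $\phi(r)\ge\tau$.

As the approximation to $\phi$, output the minimum of the computed flags. If $\phi(r)\ge\tau$, it is $\phi(r)+o(1)$. Otherwise the first read with $\phi_0(r_i)<\tau$ still has accurate inputs, so the minimum lies in $[0,\tau+o(1)]$. Taking $\delta$ small proves the lemma. ∎

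### 3.3. Approximation of Elementary Functions on the Cube

**Theorem 3.6 (Main Result 1).** *Let $f$ be elementary on $[0,1]^d$ with $\det\nabla^2f\not\equiv0$, and let $1\le p\le\infty$. Then*
$$\lim_{H\to\infty}E_{1,K,H}(f)_p^{\,1/(KH)}=4^{-1/d},\qquad\text{uniformly in }K\ge1 .$$
*In particular, the least number of neurons in a ReLU network that approximates $f$ within $\varepsilon$ in $L^p$ is $(d/2+o(1))\log_2(1/\varepsilon)$. The upper bounds hold without the condition on the Hessian.*

For approximation by polynomials, Bernstein's theorem expresses the exponential rate through the nearest complex singularity. By contrast, $x^2$, $x^{100}$, $\cos k\pi x$ and $1/(1+25x^2)$ all have the same ReLU rate. The uniformity in $K$ also shows that a large fixed height comes arbitrarily close to this rate, using only $\mathcal O(\log(1/\varepsilon))$ parameters.

Lemma 3.7 chains the blocks of Lemma 3.2 and repairs the unreliable inputs. Lemma 3.8 reduces elementary functions to exponential polynomials. Lemma 3.9 is the counting lower bound.

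**Lemma 3.7.** *Let $\mathbf A\in\mathbb R^{D\times D}$, $\eta>0$ and $L\ge1$. For every large $b$, there is a network with at most $(1+\eta)b$ neurons, with inputs $x\in[0,1]$ and $\mathbf u\in[-1,1]^D$, and with three vector outputs bounded independently of $b$. For every $x$, at least two of these outputs have the form*
$$e^{a\mathbf A}\mathbf u+\mathcal O(2^{-Lb}),\qquad a\in[0,1],\quad|a-x|\le2^{-b}.$$
*The point $a$ may differ between the two outputs.*

*Proof.* Fix a small $\eta_0>0$, and put $b_0=\lceil\eta_0b\rceil$ and $q=\lceil(L+1)/\eta_0\rceil$. Take $B\ge qD/\eta_0$ and $\phi$ from Lemma 3.2 for $q$, $R=D+1$ and $\eta_0$. Let $\mathcal Z$ be the zero set of $\phi$, and let $\Delta$ be its smallest gap.

*The chain.* We read $x$ in $b_0$ short stages of one bit, followed by long stages of $B$ bits. Let $n_j$ be the number of bits read after stage $j$, and stop at the first $J$ with $n_J\ge b$. Put
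$$a_0=0,\qquad a_j=2^{-n_j}\lfloor2^{n_j}x\rfloor,\qquad r_j=2^{n_j}(x-a_{j-1}).$$

A short stage has the flag $\operatorname{dist}(r_j,\mathbb Z)$, and we let $\boldsymbol\Pi_j(z)$ be the quadratic interpolant of $\exp(2^{-n_j}z\mathbf A)$ at $z=0,1,2$. A long stage has the flag $\phi(r_j)$, and we let $\boldsymbol\Pi_j$ be the Taylor polynomial of degree $q$ of the same function. Its error on $[0,2^B]$ is $\mathcal O(2^{-qb_0})$.

Define $\mathbf u_0=\mathbf u$ and $\mathbf u_j=\boldsymbol\Pi_j(\lfloor r_j\rfloor)\mathbf u_{j-1}$. There are at most $b$ stages. Hence, for every zero $z$ of the flag of stage $j$,
$$\boldsymbol\Pi_j(z)\mathbf u_{j-1}=\exp\big((a_{j-1}+2^{-n_j}z)\mathbf A\big)\mathbf u+\mathcal O(2^{-Lb}).\tag{8}$$
In particular, $\mathbf u_J=e^{a_J\mathbf A}\mathbf u+\mathcal O(2^{-Lb})$.

*Three thresholds.* Let $\psi_j(x)$ be the minimum of the first $j$ flags, with $\psi_0=+\infty$. As in the proof of Lemma 3.2, each $\psi_j$ with $j\ge1$ is continuous and has finite level sets. Choose $\tau_1,\tau_2,\tau_3>0$ so small that a flag below $\tau_\nu$ forces its argument to be within $\min\{2^{-b},\Delta/3\}$ of one of its zeros.

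By choosing the thresholds successively outside finite sets, we make the three sets $\bigcup_j\psi_j^{-1}(\tau_\nu)$ disjoint. By compactness, there is $0<\mu<\min_\nu\tau_\nu$ such that every $x$ has at least two *good* indices $\nu$, meaning that $|\psi_j(x)-\tau_\nu|\ge\mu$ for all $j$.

Implement the short stages by switches and the long stages by Lemma 3.2, after rescaling the bounded vectors $\mathbf u_j$. Apply $\sigma$ to each computed flag. As the tolerance in Lemma 3.2 tends to zero, the computed $r_j$, $\mathbf u_{j-1}$ and $\psi_j$ converge to their exact values, uniformly on $\{\psi_{j-1}\ge\mu/4\}$. This follows by induction on $j$, and likewise for $\mathbf u_J$ on $\{\psi_J\ge\mu/4\}$. Where $\psi_{j-1}<\mu/4$, the exact and computed $\psi_j$ both lie in $[0,\mu/2]$ for a small tolerance. Thus all $\psi_j$ are computed within $\mu/2$ for every $x$.

*The repair.* Let $\mathbf d_j$ consist of $r_j$ and the coefficients of the polynomial $z\mapsto\boldsymbol\Pi_j(z)\mathbf u_{j-1}$. Let $\mathbf d_{J+1}$ consist of $0$ and the constant polynomial $\mathbf u_J$. For each $\nu$, use switches to form
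$$\mathbf d_1+\sum_{j=1}^J\mathbf 1_{\{\psi_j>\tau_\nu\}}(\mathbf d_{j+1}-\mathbf d_j).$$
For good $\nu$, this selects $\mathbf d_j$ at the first $j$ with $\psi_j<\tau_\nu$, or at $j=J+1$ if there is none. These data are accurate, because $\psi_{j-1}>\tau_\nu$.

The selected number $r$ is close to a unique $z\in\mathcal Z$. Using switches with controls $\Delta/2-|r-z|$, $z\in\mathcal Z$, we evaluate the selected polynomial at this point. By (8), the result has the required form. We then clip all three outputs to a fixed large box.

A short stage costs $\mathcal O(D)$ neurons in total, since its polynomial is quadratic. A long stage costs $(1+\eta_0)B+\mathcal O(qD)$. The final evaluation has a cost independent of $b$. The total is $(1+\mathcal O(D\eta_0))b+\mathcal O(1)$, and we take $\eta_0$ small. ∎

**Lemma 3.8.** *Let $f$ be elementary. There is an analytic map $\mathbf v:[0,1]^d\to[\frac14,\frac34]^s$ such that $f$ is an affine function of one component, with the following property. For every integer $L\ge2$ there are vector-valued exponential polynomials $\mathbf P_0,\dots,\mathbf P_d$ such that*
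$$\Big|\mathbf v(\mathbf x)-\mathbf P_0(\mathbf a,\mathbf w)-\sum_{j=1}^dx_j\mathbf P_j(\mathbf a,\mathbf w)\Big|\le C_L\big(|\mathbf x-\mathbf a|^2+|\mathbf w-\mathbf v(\mathbf a)|^L\big)\tag{9}$$
*for all $\mathbf x,\mathbf a\in[0,1]^d$ and $\mathbf w\in[0,1]^s$.*

*Proof.* With the notation of Definition 2.2, let $\mathbf v=(\mathbf Y,\mathbf Z)$, where $\mathbf Z=(\partial_{\mathbf y}\mathbf F)^{-1}$ along the solution. Let $\mathbf w=(\mathbf y,\mathbf z)$ range over a bounded set, and put $\epsilon=|\mathbf w-\mathbf v(\mathbf a)|$. Consider the maps
$$(\mathbf y,\mathbf z)\mapsto(\mathbf y-\mathbf z\mathbf F(\mathbf a,\mathbf y),\,\mathbf z),\qquad(\mathbf y,\mathbf z)\mapsto(\mathbf y,\,2\mathbf z-\mathbf z\,\partial_{\mathbf y}\mathbf F(\mathbf a,\mathbf y)\,\mathbf z).$$
Both are exponential polynomials in $(\mathbf a,\mathbf w)$. The first reduces the error in $\mathbf y$ to $\mathcal O(\epsilon^2)$. The second then does the same for $\mathbf z$, because
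$$2\mathbf z-\mathbf z\mathbf Z^{-1}\mathbf z=\mathbf Z-(\mathbf z-\mathbf Z)\mathbf Z^{-1}(\mathbf z-\mathbf Z).$$

If $P$ and $\boldsymbol\Psi$ are exponential polynomials with $\boldsymbol\Psi=\mathbf v(\mathbf a)+\mathcal O(\epsilon)$, then Taylor's formula gives
$$P(\mathbf a,\boldsymbol\Psi)=\sum_{k_1+\dots+k_s<L}\frac{\partial_{\mathbf w}^{\mathbf k}P(\mathbf a,\mathbf w)}{\mathbf k!}(\boldsymbol\Psi-\mathbf w)^{\mathbf k}+\mathcal O(\epsilon^L).\tag{10}$$
The sum is again an exponential polynomial. Iterating the two maps and applying (10) each time, we obtain an exponential polynomial equal to $\mathbf v(\mathbf a)+\mathcal O(\epsilon^L)$.

By implicit differentiation, $\partial_j\mathbf v(\mathbf a)$ is an exponential polynomial in $(\mathbf a,\mathbf v(\mathbf a))$. So (10) approximates it to the same order. Substituting into $\mathbf v(\mathbf a)+\sum_j(x_j-a_j)\partial_j\mathbf v(\mathbf a)$ gives (9). An affine change of each coordinate of $\mathbf v$ and $\mathbf w$ normalizes the ranges. ∎

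**Lemma 3.9.** *Let $f$ be smooth on $[0,1]^d$ with $\det\nabla^2f\not\equiv0$, and let $\eta>0$. For large $n$, every $\Phi$ that is affine on each of at most $n$ convex sets partitioning the cube satisfies $\|f-\Phi\|_{L^1}\ge c\,n^{-2/d-\eta}$, where $c=c(f,\eta)>0$.*

*Proof.* Fix a subcube on which $|\det\nabla^2f|$ is bounded below, and divide it into $m^d$ equal cubes, where $m=\lceil n^{\eta/2}\rceil$. Intersecting with the given partition yields at most $nm^d$ convex sets.

By John's theorem [19], the closure of each such set $S$ of positive volume contains an ellipsoid of volume at least $d^{-d}\operatorname{vol}S$. Let $T$ be the Taylor polynomial of $f$ of degree $k\ge2$ at its center. Pull $T-\Phi$ back from the ellipsoid to the unit ball. The resulting polynomial has a Hessian determinant of modulus at least $c(\operatorname{vol}S)^2$ at the origin. Hence one of its coefficients has modulus at least $c(\operatorname{vol}S)^{2/d}$.

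All norms on polynomials of degree at most $k$ are equivalent, so
$$\int_S|f-\Phi|\ge c_k(\operatorname{vol}S)^{1+2/d}-C_km^{-k}\operatorname{vol}S.$$
Summing and using Jensen's inequality gives $\|f-\Phi\|_{L^1}\ge c_k'n^{-2/d}m^{-2}-C_km^{-k}$. We conclude by fixing $k$ large. ∎

*Proof of Theorem 3.6.* A network with $N$ neurons has at most $2^N$ activation patterns. The inputs with a given pattern form a convex set on which the network is affine. Lemma 3.9 therefore gives the lower bounds for all $p$.

For the upper bounds, it suffices to take $p=\infty$. Fix $\eta>0$ and $L\ge2$. We recursively build networks with $N(n)$ neurons that approximate $\mathbf v$ within $2^{-n}$. For bounded $n$, we use one fixed, sufficiently accurate network.

For large $n$, put $b=\lceil(n+c)/2\rceil$ and $b'=\lceil(n+c)/L\rceil$, where $c$ is a constant chosen below. First compute $\tilde{\mathbf v}$ with $|\tilde{\mathbf v}-\mathbf v(\mathbf x)|\le2^{-b'}$, using $N(b')$ neurons.

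The $\mathbf P_j$ and all their derivatives span a finite-dimensional space. On this space, $\exp(a\partial_i)$ is translation by $a$ in the $i$-th variable. The coordinates of the element $\mathbf P_0+\sum_jx_j\mathbf P_j$ are affine in $\mathbf x$, so they are signals. We apply Lemma 3.7 to them $d+s$ times, once for each $\partial_i$. We read each $x_i$ to $b$ bits and each $\tilde v_i$ to $b'$ bits. Each application acts on all outputs of the preceding one through a block diagonal matrix, after a constant rescaling.

Evaluating at the origin gives $3^{d+s}$ candidates. A candidate that uses an accurate output in every application equals
$$\mathbf P_0(\mathbf a,\mathbf w)+\sum_jx_j\mathbf P_j(\mathbf a,\mathbf w)+\mathcal O(2^{-n-c}),$$
where $|\mathbf a-\mathbf x|\le2^{-b}$ and $|\mathbf w-\mathbf v(\mathbf a)|=\mathcal O(2^{-b'})$. By (9), it is within $2^{-n}$ of $\mathbf v(\mathbf x)$ if $c$ is large.

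Now take componentwise medians of three, first over the last application, then over the preceding one, and so on. Two of the three choices are accurate at each level, so the result is within $2^{-n}$ of $\mathbf v(\mathbf x)$. Therefore
$$N(n)\le N(b')+(1+\eta)(db+sb')+\mathcal O(1),$$
and summing this recursion gives
$$N(n)\le\frac{(1+\eta)(d/2+s/L)}{1-1/L}\,n+\mathcal O(\log n).\tag{11}$$
The coefficient tends to $d/2$ as $\eta\to0$ and $L\to\infty$. This proves the statement about neurons.

It remains to distribute the network over $K$ layers. It is a sequence of stages of bounded size, and a bounded number of signals passes from each stage to the next. Hence there is $C=C(f,\eta,L)$ such that, after any neuron, the rest of the computation needs at most $C$ earlier signals. Put $H-C$ consecutive neurons in each layer, and use the remaining $C$ floors to copy these signals. The network then lies in $\mathcal N_{1,K,H}$ whenever $N(n)\le K(H-C)$. Together with (11), this gives the upper bound uniformly in $K$. ∎

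## 4. Approximation on an Interval with Arbitrary Width

On an interval, the count of linear pieces gives the exact rate for every width.

**Theorem 4.1 (Main Result 2).** *Let $f$ be a non-affine elementary function on $[0,1]$, let $W\in\mathbb N^+$, and let $1\le p\le\infty$. Then*
$$\lim_{H\to\infty}E_{W,K,H}(f)_p^{\,1/(KH)}=\frac1{(W+1)^2},\qquad\text{uniformly in }K\ge1 .$$

The gain per neuron is $(W+1)^{2/W}$, which decreases strictly with $W$. Thus, for every such target, a neuron is better spent on height than on width.

*Proof.* On an interval where all earlier neurons are affine, a floor creates at most $W$ breakpoints. The network therefore has at most $(W+1)^{KH}$ pieces, and Lemma 3.9 gives the lower bound.

For the upper bound, we change only the folding in Lemma 3.1. On the sector of positions $ic\le s\le(i+1)c$, where $0\le i\le W$, apply the reflections (2) at $ic,(i-1)c,\dots,c$ in this order. The linear maps on the two sides of the ray $s=ic$ agree on that ray. Hence the whole map is linear in $A$, $B$ and the $W$ neurons $\sigma(B-w^{ic}A)$, $1\le i\le W$. It occupies one floor and sends the position $s\in[0,(W+1)c]$ to $\operatorname{dist}(s,2c\mathbb Z)$.

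Use $tk$ such floors, with $c=(W+1)^{tk-1},\dots,1$. Let $\ell$ be the largest integer with $2^{\ell+2}\le(W+1)^{tk}$. The normalized positions now satisfy
$$\rho_j=\operatorname{dist}\big((W+1)^k\rho_{j-1},2\mathbb Z\big).$$
With the checksum $S=(W+1)^k\sum_{j<t}\rho_j$, the rest of the proof of Lemma 3.1 is unchanged and uses $\mathcal O_W(k)$ neurons.

In the proof of Theorem 3.6, the number of neurons outside the folds is an arbitrarily small multiple of the number of bits read. Give each of them its own floor. Accuracy $2^{-n}$ then takes
$$\Big(\frac1{2\log_2(W+1)}+o(1)\Big)n$$
floors. We distribute them over $K$ layers as before. ∎

**Remark.** These results describe expressive power in exact arithmetic. The construction uses very large weights and exact cancellations, and it gives no useful bound on the $o(1)$ terms. It also relies on the finite system of equations in Definition 2.2. We do not know whether Theorem 4.1 holds for every non-affine analytic function on an interval.

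## 5. Conclusion

We have determined the exact exponential rate of ReLU approximation for elementary functions whose Hessian determinant does not vanish identically. Each neuron divides the error by $4^{1/d}$ asymptotically, whatever the complexity of the formula. On an interval, each floor of width $W$ divides it by $(W+1)^2$. The count of linear regions is therefore the only obstruction at the exponential scale, and height-augmented networks attain it. Natural next questions are the size of the second-order term and the exact rate for general analytic functions of one variable.
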